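# Convergence of Backfitting with General Linear Smoothers on Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backfitting is known to converge when the smoother matrices are symmetric with eigenvalues in $[0,1]$, which excludes running lines, kernel smoothers and lowess. We show that in large i.i.d. samples neither symmetry nor shrinking is needed. Take a fixed number of covariates, each pair of which has an almost everywhere continuous density or, more generally, is a countable mixture of independent pairs. Call a linear smoother *regular* if it is bounded, asymptotically unbiased and, apart from a part with boundedly many degrees of freedom, has squared row and column norms $o(1/\log n)$. We prove that backfitting converges with probability tending to one for every choice of regular smoothers if and only if the covariates have no exact concurvity and no concurvity on rare events. The rate of convergence then tends to that of the population algorithm, whatever the smoothers. The error of the fit has the order of the univariate smoothing errors, even when the regression is not additive. Running lines with suitable spans are regular for every continuous covariate distribution, and we give a concurve design on which they diverge. Under further assumptions we treat bias, standard errors, degrees of freedom and the ACE algorithm.

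*Key words and phrases.* Additive model, backfitting, concurvity, running lines, local polynomials, collectively compact operators.

## 1. Introduction

Suppose that we observe $n$ independent copies of $(X_1,\dots,X_p,Y)$ and wish to describe the response by an additive function $\alpha+f_1(X_1)+\dots+f_p(X_p)$. Backfitting uses one $n\times n$ smoother matrix $S_j$ for each covariate and cycles through the updates

$$\mathbf f_j\leftarrow S_j\Big(\mathbf y-\sum_{k\ne j}\mathbf f_k\Big),\qquad j=1,\dots,p. \tag{1}$$

Its attraction is that any scatterplot smoother can be plugged in. The theory has been much narrower. Buja, Hastie and Tibshirani (1989), referred to below as BHT, proved convergence on every design for symmetric smoothers with eigenvalues in $[0,1]$. Running lines and the locally weighted lines of Cleveland (1979) are in general neither symmetric nor shrinking. For running lines BHT report a failure on five points, and favorable eigenvalues in a Gaussian sample. They also ask about smoothing parameters chosen from the data, and about the behavior of standard error curves.

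Later work has mostly proceeded one type of smoother at a time. Härdle and Hall (1993) and Ansley and Kohn (1994) stay within the symmetric case. Opsomer and Ruppert (1997) treat two local polynomial smoothers, assuming that the ratio of the joint density to the product of its marginals is uniformly within less than 1 of 1. Opsomer (2000) extends this to $p$ covariates under a related restriction. Xia (2009) removes the restriction for two Nadaraya–Watson smoothers, and conjectures convergence under weak conditions for more covariates and for local polynomials. The nearest precursor of our argument is that of Lee, Mammen and Park (2010). For local constant smoothers and smooth densities, they compare the iteration with its population version through uniform convergence of integral kernels. Mammen, Linton and Nielsen (1999) avoid the difficulty by changing the estimator.

Here we determine, among covariate distributions that satisfy a mild mixture condition, exactly those on which (1) converges for *all* regular smoothers. The answer is the pair of conditions under which Breiman and Friedman (1985) studied the population algorithm. The smoothers need not be symmetric, shrinking, nonnegative or local, and their weights need not be smooth. In particular, Xia's conjecture holds on these distributions.

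The main step concerns products of two smoothers. A single smoother approaches the identity, and its action on rapidly oscillating vectors is almost unrestricted. However, the oscillating vectors produced by a smoother for one covariate are nearly invisible to a smoother for another. We prove this by randomly rematching the two covariates within latent classes. The rest of the convergence proof adapts the theory of collectively compact operators [Anselone (1971); see von Luxburg, Belkin and Bousquet (2008) for another statistical use].

Section 2 describes the smoothers. Section 3 describes the covariate distributions and states the main theorem, which is proved in Section 4. Section 5 gives statistical consequences, and Section 6 lists some open questions.

*Notation.* The number $p\ge2$ is fixed, and "w.h.p." means with probability tending to one as $n\to\infty$. Let $\mathscr H_j$ be the space of centered square-integrable functions of $X_j$. The orthogonal projection onto it is $P_jW=E(W\mid X_j)-EW$. Put $\mathscr H=\mathscr H_1\times\dots\times\mathscr H_p$ and $f_+=\sum_jf_j$. The vector of sample values of a function $g$ is $\mathbf g$ or $[g]$, and $\|\mathbf u\|_n^2=n^{-1}\sum_iu_i^2$. Squared norms of $p$-tuples are summed over the components. For a finite-dimensional space $V$ of functions, $P_V$ is the orthogonal projection onto $V$ and $\Pi_V$ is the orthogonal projection onto $\{\mathbf g:g\in V\}$. Operator norm, Frobenius norm and spectral radius are $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$. The constant $C$ may change from line to line and never depends on $n$.

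## 2. Regular smoothers

### 2.1. Definition and examples

A *smoother* for $X_j$ is an $n\times n$ matrix that depends only on the observed values $\mathbf x_j$ and ignores the numbering of the observations. That is, $S(\pi\mathbf x_j)=\pi S(\mathbf x_j)\pi^t$ for every permutation matrix $\pi$. To allow for a smoothing parameter we consider families $\mathscr S_j$ of smoothers, indexed by a nonrandom set that may depend on $n$. A single smoother is a family with one member.

**Definition.** The family $\mathscr S_j$ is *regular* if, for some constant $b$ and some positive sequence $v_n=o(1/\log n)$, it has at most $n^b$ members and the following conditions hold.

- **(R1)** Each member is a sum $S=S'+S''$ of two matrices that depend only on $\mathbf x_j$, with $S''$ common to the family. W.h.p., $\|S''\|_F\le b$ and every $\|S'\|\le b$.
- **(R2)** W.h.p., every row and every column of every $S'$ has sum of squares at most $v_n$.
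- **(R3)** For each square-integrable function $g$ of $X_j$, $\max_S\|S\mathbf g-[g-Eg]\|_n=o_P(1)$.

These conditions are in the spirit of Stone (1977). Condition (R2) says that pointwise variances and the influence of single observations are small. The matrix $S''$ accommodates exceptions, such as end effects. Condition (R3) says that the bias vanishes. By (R1) and the law of large numbers, it suffices to check it on a dense set of $g$.

The subtraction of $Eg$ reflects the usual practice of fitting the intercept separately. In the examples we *center* each smoother by multiplying it on the left by $I-\mathbf 1\mathbf 1^t/n$. This preserves (R1), and it preserves (R2) with $4v_n$ in place of $v_n$.

**Example 1.** *Running lines.* The fit at a point is the value of the least-squares line through that point and its $m$ neighbors on either side. Neighborhoods are truncated at the ends of the sample. Put $k=2m+1$.

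**Proposition 1.** *If $X_j$ has a continuous distribution function, $k/n\to0$ and $k/(\log n\log\log n)\to\infty$, then the centered running-line smoother is regular. So is the centered running mean.*

No moments, density or bounded support are required.

**Example 2.** *Kernel smoothers, local polynomials and lowess.* The fit at $x_i$ is the value of a polynomial of fixed degree $q\ge0$, fitted with weights $\omega((x_l-x_i)/h_i)$. Here $\omega\ge0$ is bounded, vanishes outside $[-1,1]$ and is bounded away from zero near 0. Either $h_i=h$, or $h_i$ is the distance to the $\lceil nh\rceil$th nearest neighbor. Lowess without its robustness iterations is a special case.

**Proposition 2.** *Let $X_j$ be supported on a compact interval, with density bounded away from $0$ and $\infty$. Let $h$ range over polynomially many values in $[h_n^-,h_n^+]$, where $nh_n^-/\log n\to\infty$ and $h_n^+\to0$. Then the centered smoothers of Example 2 form a regular family, with $S''=0$. W.h.p. their entries before centering satisfy*

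$$|S_{il}|\le C(nh)^{-1}\,1\{|x_i-x_l|\le Ch\}. \tag{2}$$

Both propositions are proved in the Appendix.

### 2.2. Smoothers as conditional expectations

**Proposition 3.** *Let $\mathscr S_j$ be regular. Let $W$ be any square-integrable variable sampled along with $X_j$, so that the pairs are i.i.d. Then $\max_{S\in\mathscr S_j}\|S[W]-[P_jW]\|_n=o_P(1)$.*

**Proof.** Since $\|S\|\le2b$ w.h.p., the law of large numbers lets us assume that $W$ is bounded. Condition (R3) deals with $E(W\mid X_j)$, so consider $\eta=W-E(W\mid X_j)$. Given $\mathbf x_j$, the $\eta_i$ are independent, centered and bounded. On the event in (R1) and (R2), Hoeffding's inequality bounds the probability that some coordinate of some $S'\boldsymbol\eta$ exceeds $t$ in modulus by $2n^{b+1}\exp\{-t^2/(Cv_n)\}$, which tends to 0. On the same event, $E(\|S''\boldsymbol\eta\|_n^2\mid\mathbf x_j)\le Cb^2/n$. □

## 3. The additive model

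### 3.1. Backfitting on populations and on data

Define operators on $\mathscr H$ by

$$(Gf)_j=f_j+P_j\sum_{k\ne j}f_k,\qquad (Lf)_j=f_j+P_j\sum_{k<j}f_k,\qquad T=I-L^{-1}G .$$

Note that $\langle f,Gg\rangle=\langle f_+,g_+\rangle$. The components of a best additive approximation to $Y-EY$ are the solutions of the normal equations $Gf=(P_jY)_j$. The operator $T$ is one cycle of population backfitting with zero response.

Replacing each $P_j$ by $S_j$ gives matrices $\hat G$, $\hat L$ and $\hat T$. The normal equations for the data are $\hat G\mathbf f=(S_j\mathbf y)_j$, and one cycle of (1) is

$$\mathbf f\mapsto\hat T\mathbf f+\hat L^{-1}(S_j\mathbf y)_j. \tag{3}$$

For regular families, $\hat G$, $\hat L^{-1}$ and $\hat T$ have norms bounded by a constant w.h.p.

### 3.2. Two kinds of concurvity

We use three conditions on the covariates.

- **(D0)** For each $j\ne k$, the law of $(X_j,X_k)$ is a countable mixture of product laws. Equivalently, $X_j$ and $X_k$ are conditionally independent given a latent class $Z\in\{1,2,\dots\}$, which may depend on the pair.
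- **(D1)** *No exact concurvity.* If $f\in\mathscr H$ and $f_+=0$ a.s., then $f=0$.
- **(D2)** *No concurvity on rare events.* For each $j\ne k$ and $\eta>0$ there is a $\delta>0$ such that $P(X_j\in A,\ X_k\in B)\le\eta s$ whenever $s=P(X_j\in A)+P(X_k\in B)\le\delta$.

Condition (D0) holds if one member of the pair is discrete. It also holds if the pair has an almost everywhere continuous density. Indeed, the lower step approximations to such a density on dyadic squares increase to it almost everywhere, and their successive differences are nonnegative combinations of uniform densities on squares.

Condition (D1) holds if the product of the marginals is absolutely continuous with respect to the joint law. By the Cauchy–Schwarz inequality, (D2) holds if each pair has a square-integrable density with respect to the product of its marginals. All three conditions survive transformations of the individual covariates. Thus they hold for every nonsingular Gaussian copula, however strong the correlations and whatever the marginals. Tail dependence violates (D2).

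**Proposition 4.** *Let the pair $(X_j,X_k)$ satisfy (D0) and (D2). For each $\gamma>0$ there are an integer $M$ and a partition of $\{Z>M\}$ into events $E_j$ and $E_k$ such that*

$$P(E_j\mid X_j)\le\gamma,\qquad P(E_k\mid X_k)\le\gamma\qquad\text{a.s.}$$

*Moreover, $P_j:\mathscr H_k\to\mathscr H_j$ is compact.*

**Proof.** Take $\delta$ from (D2) with $\eta=\gamma/4$. Choose $M$ so that $F_0=\{Z>M\}$ has probability at most $\gamma\delta/2$. Starting with $A_0$ and $B_0$ equal to the whole ranges of the covariates, put

$$A_{r+1}=\{x\in A_r:P(F_r\mid X_j=x)>\gamma\},\qquad B_{r+1}=\{x\in B_r:P(F_r\mid X_k=x)>\gamma\},$$

$$F_{r+1}=F_r\cap\{X_j\in A_{r+1},\ X_k\in B_{r+1}\}.$$

Let $s_r=P(X_j\in A_r)+P(X_k\in B_r)$. Markov's inequality gives $s_{r+1}\le2P(F_r)/\gamma$, so $s_1\le\delta$. For $r\ge1$, (D2) gives $P(F_r)\le\gamma s_r/4$, and hence $s_{r+1}\le s_r/2$. Therefore $\bigcap_rF_r$ is null.

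Set $E_j=\bigcup_r\big(F_r\cap\{X_j\in A_r\setminus A_{r+1}\}\big)$ and $E_k=F_0\setminus E_j$. For $x\in A_r\setminus A_{r+1}$ we have $P(E_j\mid X_j=x)=P(F_r\mid X_j=x)\le\gamma$. Up to a null set, $E_k$ is contained in $\bigcup_r\big(F_r\cap\{X_k\in B_r\setminus B_{r+1}\}\big)$, so the same argument applies to it.

For unit vectors $\phi\in\mathscr H_j$ and $\psi\in\mathscr H_k$, the Cauchy–Schwarz inequality on $E_j$ and $E_k$ now yields

$$\Big|E\phi\psi-\sum_{m\le M}P(Z=m)\,E(\phi\mid Z=m)\,E(\psi\mid Z=m)\Big|\le2\sqrt\gamma .$$

Thus $P_j:\mathscr H_k\to\mathscr H_j$ is a norm limit of operators of finite rank. □

Conversely, compactness implies (D2), because standardized indicators of events of vanishing probability tend weakly to 0. So, given (D0), conditions (D1) and (D2) are the nondegeneracy and compactness assumptions of Breiman and Friedman (1985), applied to the covariates. The next result is essentially theirs.

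**Proposition 5.** *Under (D0) and (D2), $T$ is compact. Any complex eigenfunction $f$ with eigenvalue $|\lambda|\ge1$ satisfies $f_+=0$ and $\lambda=1$. If (D1) also holds, then $\rho_0:=\rho(T)<1$ and $G$ is invertible.*

**Proof.** Compactness follows from Proposition 4. The $j$th update replaces $f_+$ by $(I-P_j)f_+$, so $\lambda f_+=(I-P_p)\cdots(I-P_1)f_+$. If $|\lambda|\ge1$, none of these projections reduces the norm. Hence $P_jf_+=0$ for all $j$, and $\|f_+\|^2=\sum_j\langle f_j,P_jf_+\rangle=0$. It follows that $Gf=0$ and $Tf=f$. The last assertion follows from compactness and the identity $G=L(I-T)$. □

### 3.3. The main result

**Theorem 6.** *Assume (D0).*

*(a) Suppose that (D1) and (D2) hold, and let $\mathscr S_1,\dots,\mathscr S_p$ be regular. For each $\varrho\in(\rho_0,1)$ there is a constant $C$ such that, w.h.p.,*

$$\|\hat T_m\cdots\hat T_1\|\le C\varrho^m\qquad\text{for all }m\ge1, \tag{4}$$

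*simultaneously for all ways of choosing the smoothers of each cycle from these families. On this event, for any fixed choice of smoothers and any $\mathbf y$, the normal equations have a unique solution, and backfitting converges to it from every starting point.*

*(b) Under (D1) and (D2), $\rho(\hat T)\to\rho_0$ in probability for any regular smoothers $S_1,\dots,S_p$.*

*(c) If (D1) or (D2) fails, there are regular smoothers for which $\rho(\hat T)>1$ w.h.p.*

For $p=2$, $\rho_0$ is the squared maximal correlation of the covariates. For a Gaussian pair with correlation $r$, $|r|<1$, it equals $r^2$ [Gebelein (1941)]. Hence the spectral radius of the product of two centered running-line smoothers, with spans as in Proposition 1, tends to $r^2$. This is a large-sample explanation of Figure 9(b) of BHT.

## 4. Convergence of backfitting

### 4.1. Products of two smoothers

The central fact is that the range of $S_jS_k$ is nearly contained in a fixed finite-dimensional space.

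**Theorem 7.** *Let $(X_j,X_k)$ satisfy (D0) and (D2), and let $\mathscr S_j$ and $\mathscr S_k$ be regular. For each $\varepsilon>0$ there is a finite-dimensional $V\subset\mathscr H_j$ such that, for all large $n$, with probability at least $1-\varepsilon$,*

$$\max_{S_j\in\mathscr S_j,\ S_k\in\mathscr S_k}\|(I-\Pi_V)S_jS_k\|\le\varepsilon .$$

We use two matrix Bernstein inequalities. First, let $\Xi_i$ be independent, centered, symmetric $n\times n$ matrices with $\|\Xi_i\|\le R$ and $\|\sum_iE\Xi_i^2\|\le\sigma^2$. Then [Tropp (2012), Theorem 1.4]

$$P\Big\{\lambda_{\max}\Big(\sum_i\Xi_i\Big)\ge t\Big\}\le n\exp\Big(\frac{-t^2}{2\sigma^2+2Rt/3}\Big). \tag{5}$$

Second, let $\Xi_{il}$, $1\le i,l\le N$, be fixed $n\times n$ matrices with sum zero and norms at most $R$. Suppose that $\|\sum\Xi_{il}\Xi_{il}^t\|$ and $\|\sum\Xi_{il}^t\Xi_{il}\|$ are at most $N\sigma^2$. For a uniformly random permutation $\pi$,

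$$P\Big\{\Big\|\sum_i\Xi_{i\pi(i)}\Big\|\ge t\Big\}\le2n\exp\Big(\frac{-t^2}{12\sigma^2+4\sqrt2Rt}\Big). \tag{6}$$

This is Corollary 10.3 of Mackey, Jordan, Chen, Farrell and Tropp (2014), applied to symmetric dilations.

**Proof of Theorem 7.** Fix $\gamma\in(0,1)$ and apply Proposition 4. Enlarge the probability space so that each observation carries its own $Z$, and discard classes of probability zero.

Let $I_m$ be the diagonal 0–1 matrix that selects the $N_m$ observations with $Z=m$. Define $I_{E_j}$ and $I_{E_k}$ likewise. Let $\Pi_m$ project onto the indicator vector $\mathbf z_m$ of class $m$, and put $C_m=I_m-\Pi_m$. Then

$$S_jS_k=\sum_{m\le M}S_j\Pi_mS_k+\sum_{m\le M}S_jC_mS_k+S_jI_{E_j}S_k+S_jI_{E_k}S_k. \tag{7}$$

We work on the events in (R1) and (R2). All $o_P(1)$ terms below are uniform over the two families.

*Class means.* Let $V$ be spanned by the functions $P_j1\{Z=m\}$, $m\le M$. By Proposition 3,

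$$\|(I-\Pi_V)S_j\Pi_m\|=\|(I-\Pi_V)S_j\mathbf z_m\|_n\big/\|\mathbf z_m\|_n=o_P(1).$$

*Rare classes.* Given $\mathbf x_j$, the diagonal entries $\xi_i$ of $I_{E_j}$ are independent, with means at most $\gamma$. If $\mathbf a_i$ are the columns of $S_j'$, then

$$\|S_j'I_{E_j}\|^2=\lambda_{\max}\Big(\sum_i\xi_i\mathbf a_i\mathbf a_i^t\Big).$$

The conditional mean of the sum has norm at most $\gamma b^2$. Apply (5) to the centered sum, with $R=v_n$ and $\sigma^2=v_nb^2$, and take a union bound over the family. This gives $\|S_j'I_{E_j}\|^2\le\gamma b^2+o_P(1)$.

Also $E(\|S_j''I_{E_j}\|_F^2\mid\mathbf x_j)\le\gamma b^2$, so $\|S_j''I_{E_j}\|\le b\gamma^{1/4}$ except with probability $\sqrt\gamma$. Conditioning on $\mathbf x_k$ and using rows gives the same bounds for $I_{E_k}S_k$. Hence the last two terms of (7) have total norm at most $8b^2\gamma^{1/4}+o_P(1)$, except with probability $2\sqrt\gamma+o(1)$.

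*Variation within a class.* We show that $\|S_jC_mS_k\|=o_P(1)$. Let $\pi$ be a uniformly random permutation of class $m$ that fixes the other observations. By conditional independence, replacing $\mathbf x_k$ by $\pi\mathbf x_k$ leaves the joint law of the classes, $\mathbf x_j$ and $\mathbf x_k$ unchanged. It turns $S_k$ into $\pi S_k\pi^t$. It is therefore enough to hold the data fixed and bound $\|S_jC_m\pi S_k\|$.

Put $\tau^2=(v_n/\log n)^{1/2}$, so that $\tau^2\log n\to0$ and $v_n/\tau^2\to0$. Suppose that $\Phi$ and $\Psi$ have operator norms at most $b$, and that the columns of $\Phi$ and the rows of $\Psi$ have Euclidean length at most $\tau$. Let $\boldsymbol\phi_i$ be the columns of $\Phi C_m$ and $\boldsymbol\psi_l^t$ the rows of $\Psi$, with $i$ and $l$ in class $m$. Then

$$\Phi C_m\pi\Psi=\sum_i\boldsymbol\phi_i\boldsymbol\psi_{\pi^{-1}(i)}^t .$$

The $\boldsymbol\phi_i$ sum to zero and have length at most $2\tau$. So (6) applies to $\Xi_{il}=\boldsymbol\phi_i\boldsymbol\psi_l^t$, with $R=2\tau^2$ and $\sigma^2=4\tau^2b^2$. For fixed $t$, the resulting probability is smaller than any power of $n$.

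Now expand $S_j=S_j'+S_j''$ and $S_k=S_k'+S_k''$.

1. The bound just proved, with a union bound, disposes of $S_j'C_m\pi S_k'$.
2. In $S_j'C_m\pi S_k''$, the same bound disposes of the rows of $S_k''$ of length at most $\tau$. The lengths of the other rows sum to at most $b^2/\tau$, and the columns of $S_j'C_m$ have length at most $2\sqrt{v_n}$. These rows thus contribute at most $2b^2\sqrt{v_n}/\tau\to0$. Since $\pi$ commutes with $C_m$, transposition deals with $S_j''C_m\pi S_k'$.
3. For the last term, the mean over $\pi$ of $C_m\pi S_k''S_k''^{\,t}\pi^tC_m$ is supported on class $m$, is invariant under its permutations and annihilates $\mathbf z_m$. It is therefore a multiple of $C_m$, with trace at most $b^2$. Hence $E_\pi\|S_j''C_m\pi S_k''\|_F^2\le b^4/(N_m-1)$, which tends to 0 a.s. No union bound is needed, since these matrices are common to their families.

Substituting in (7) and taking $\gamma$ small proves the theorem. □

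### 4.2. From products to convergence

Let $K$ be a bounded operator on $\mathscr H$, or on a single $\mathscr H_j$. Say that a random set of matrices $K_n$ *approximates* $K$ if the following hold.

- **(A1)** W.h.p., all members have norm at most a constant $c\ge1$.
- **(A2)** $\max\|K_n\mathbf g-[Kg]\|_n=o_P(1)$ for each fixed $g$.
- **(A3)** For each $\varepsilon>0$ there is a finite-dimensional $V$ such that, for large $n$, with probability at least $1-\varepsilon$, $\|(I-\Pi_V)K_nK_n'\|\le\varepsilon$ for all pairs of members.

**Proposition 8.** *(a) Under (D0) and (D2), the matrices $\hat T$ built from regular families approximate $T$.*

*(b) Suppose that a set of matrices approximates $K$. For each $m$ and each finite-dimensional $V_0$, uniformly over products $\Lambda$ of $m+2$ members,*

$$\|(I-\Pi_{V_0})\Lambda\|\le c^2\|(I-P_{V_0})K^m\|+o_P(1).$$

**Proof.** (a) Condition (A1) was noted in Section 3.1, and (A2) follows by applying Proposition 3 to each update. Start from a unit vector. From the end of the first cycle onward, the $k$th component has the form $S_k\mathbf u_k$, and during the first two cycles $\|\mathbf u_k\|_n\le C$. So the $j$th component produced by the second cycle is $-\sum_{k\ne j}S_jS_k\mathbf u_k$. Theorem 7, applied to each pair, gives (A3).

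(b) Take $V$ from (A3). The first two factors of $\Lambda$ send a unit vector to $\mathbf g+\mathbf u$, where $g\in V$, $\|\mathbf g\|_n\le c^2$ and $\|\mathbf u\|_n\le\varepsilon$. On any fixed finite-dimensional space, the ratio of sample norm to population norm tends to 1 uniformly, and (A2) holds uniformly on bounded sets. So the remaining $m$ factors send $\mathbf g$ to $[K^mg]+o_P(1)$. The distance of this vector from the range of $\Pi_{V_0}$ is at most

$$\|[(I-P_{V_0})K^mg]\|_n+o_P(1)\le c^2\|(I-P_{V_0})K^m\|+o_P(1).$$

The vector $\mathbf u$ contributes at most $c^m\varepsilon$, and $\varepsilon$ is arbitrary. □

**Proof of Theorem 6(a).** Since $\varrho>\rho(T)$, there is an $m$ with $c^2\|T^m\|<\varrho^{m+2}$. By Proposition 8 with $V_0=\{0\}$, w.h.p. every product of $m+2$ cycles has norm at most $\varrho^{m+2}$. Cutting a longer product into blocks of this length gives (4), with $C=(c/\varrho)^{m+1}$. The remaining claims follow from (3) and $\hat G=\hat L(I-\hat T)$. □

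This also gives the upper bound in Theorem 6(b). The lower bound is proved in the Appendix.

### 4.3. Necessity of the conditions

**Proof of Theorem 6(c).** We first find bounded functions $\chi_r=(\chi_{1r},\dots,\chi_{pr})\in\mathscr H$ and a bounded sequence $\theta_r>1$ such that

$$\|\chi_{r+}\|^2<(1-1/\theta_r)\|\chi_r\|^2. \tag{8}$$

If (D1) fails, take $\theta_r=1+1/r$ and let $\chi_r$ approximate a nonzero concurvity closely enough.

If (D2) fails for some $j$, $k$ and $\eta\in(0,1)$, there are events for $X_j$ and $X_k$, with probabilities tending to 0, whose standardized indicators $\phi_r$ and $\psi_r$ have correlation at least $\eta$. Take $\chi_{jr}=\phi_r$, $\chi_{kr}=-\psi_r$, the other components zero, and $\theta_r=2/\eta$. In this case $\phi_r$ and $\psi_r$ tend weakly to 0.

For each $j$, choose a sequence of bounded functions with dense span in $\mathscr H_j$. Let $V_{jr}$ be spanned by its first $r$ terms and $\chi_{jr}$. Put

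$$S_j=\Pi_{V_{jr}}+(\theta_r-1)\Pi_{\operatorname{span}\chi_{jr}} .$$

These smoothers are symmetric and nonnegative definite, with norm at most $\theta_r$. For fixed $r$ their squared row norms are $O_P(1/n)$, and their action on a fixed $g$ converges to that of the corresponding population operator. In both cases above, that operator sends $g$ to a function that tends to $g-Eg$ as $r\to\infty$. A diagonal argument now gives $r=r_n\to\infty$ so slowly that the $S_j$ are regular and (8) holds w.h.p. for the sample norms.

On the product of the ranges of the $S_j$, consider the criterion of BHT,

$$J(\mathbf f)=\mathbf f_+^t\mathbf f_++\sum_j\mathbf f_j^t(S_j^--I)\mathbf f_j ,$$

where $S_j^-$ is the inverse of $S_j$ on its range. With zero response, each update is the unique minimizer of $J$ over its block. Thus $J(\mathbf f)-J(\hat T\mathbf f)$ is a nonnegative quadratic form. It vanishes only at fixed points of $\hat T$, and these lie in the nullspace of $J$. In finite dimensions it follows that $J(\mathbf f)-J(\hat T\mathbf f)\ge\kappa_n|J(\mathbf f)|$ for some $\kappa_n>0$.

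The sample version of (8) says that $J(\boldsymbol\chi_r)<0$. Hence $J(\hat T^m\boldsymbol\chi_r)\le(1+\kappa_n)^mJ(\boldsymbol\chi_r)$, which forces $\rho(\hat T)>1$. □

### 4.4. Divergence of running lines under concurvity

The smoothers just used were built for the purpose. Exact concurvity can also defeat running lines, in contrast with the symmetric shrinking smoothers of BHT. We need the following perturbation result, which is proved in the Appendix.

**Proposition 9.** *Let a single real matrix $K_n$ approximate $K$. Suppose that $\lambda>0$ and that $(K/\lambda)^m$ converges in norm to an idempotent $Q$ of rank one. Then w.h.p. $K_n$ has exactly one eigenvalue $\lambda_n$ of largest modulus, this eigenvalue is real and simple, and its spectral projection $Q_n$ has norm at most $C$. Moreover, $\lambda_n\to\lambda$ in probability, and $\|Q_n\mathbf g-[Qg]\|_n=o_P(1)$ for each $g$.*

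**Theorem 10.** *Let $X_1$ and $X_2$ be independent and uniform on $[0,1]$, and let $X_3=e^{X_1}+X_2$. Use centered running lines with a neighborhood size $k$ as in Proposition 1. Then*

$$\rho(\hat T)=1+\Big(\frac{\operatorname{var}e^{X_1}}{24\operatorname{var}X_3}+o_P(1)\Big)\Big(\frac kn\Big)^2 .$$

*W.h.p., the components produced by backfitting from $\mathbf 0$ diverge geometrically for every $\mathbf y$ outside a hyperplane, and in particular for $\mathbf y=\mathbf x_3$.*

**Proof.** Each pair has an almost everywhere continuous density, so (D0) holds. Given $X_1$ or $X_2$, the density of $X_3$ is at most 1. Subsets of the support of $X_3$ with small probability have small length. Hence (D2) holds.

Let $g\in\mathscr H$ be the centered version of $(e^{x_1},x_2,-x_3)$. Every concurvity is a multiple of $g$. To see this, differentiate $f_1(\log s)+f_2(t)+f_3(s+t)=0$ in $s$ and $t$ as a distribution, which shows that $f_3$ is affine.

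Since $g_+=0$, we have $\langle g,Lg\rangle=\|g\|^2/2$. The functional

$$\ell(f)=2\langle g,Lf\rangle/\|g\|^2$$

therefore satisfies $\ell(g)=1$ and $\ell(Tf)=\ell(f)$. So the eigenvalue 1 of $T$ is algebraically simple. By Proposition 5, $T^m\to Q$ in norm, where $Qf=\ell(f)g$. Thus Propositions 8(a) and 9 apply to $\hat T$.

Let $\hat{\mathbf g}$ be $\mathbf g$ with each component centered at its sample mean. Its components still sum to zero. Running lines reproduce linear functions, so

$$(\hat T-I)\hat{\mathbf g}=-\hat L^{-1}\hat G\hat{\mathbf g}=\hat L^{-1}(S_1\hat{\mathbf g}_1-\hat{\mathbf g}_1,\ \mathbf 0,\ \mathbf 0). \tag{9}$$

Put $w=k/n$. The representation of uniform spacings by exponential variables, together with Bernstein's inequality, gives $x_{(i+t)}-x_{(i)}=t/n+o_P(w)$ for the order statistics of $X_1$, uniformly in $i$ and $|t|\le k$. Each untruncated neighborhood is thus asymptotically uniform on an interval of length $w$ centered at its target point. Taylor's formula shows that the line fitted to $e^x$ exceeds $e^x$ at that point by $w^2(e^x/24+o_P(1))$, uniformly.

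The truncated rows have total sum of squares at most 4 (see the proof of Proposition 1), and the Taylor remainders on their neighborhoods are $O_P(w^2)$. They contribute $O_P(kw^4/n)=o_P(w^4)$ to the squared norm of the bias. After centering,

$$S_1\hat{\mathbf g}_1-\hat{\mathbf g}_1=\frac{w^2}{24}\big(\mathbf g_1+o_P(1)\big).$$

Apply $Q_n$ to (9) and use Proposition 3. This gives

$$\lambda_n-1=\frac{w^2}{24}\Big\{\ell\big(L^{-1}(g_1,0,0)\big)+o_P(1)\Big\}=\frac{w^2}{24}\Big\{\frac{2\|g_1\|^2}{\|g\|^2}+o_P(1)\Big\}.$$

Since $\|g\|^2=2\operatorname{var}X_3$, this is the stated formula.

By (3), the iterates from $\mathbf 0$ diverge geometrically unless $Q_n\hat L^{-1}(S_j\mathbf y)_j=\mathbf 0$. This is one linear condition on $\mathbf y$. For $\mathbf y=\mathbf x_3$, the vector $\hat{\mathbf f}=(\mathbf 0,\mathbf 0,-\hat{\mathbf g}_3)$ solves the normal equations, so the left side of the condition is $(1-\lambda_n)Q_n\hat{\mathbf f}$. It is nonzero w.h.p., because $\ell(0,0,g_3)=1$. □

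## 5. Further features of the fitted model

Throughout this section we assume (D0)–(D2) and $EY^2<\infty$. Write $f^*=G^{-1}(P_jY)_j$ for the components of the best additive approximation to $Y-EY$.

### 5.1. Consistency and data-driven smoothing parameters

An oracle who knew the other components would estimate $f_j^*$ with error

$$\boldsymbol\delta_j(S)=S\Big(\mathbf y-\sum_{k\ne j}\mathbf f_k^*\Big)-\mathbf f_j^* .$$

Let $\Delta_n$ be the largest $\|\boldsymbol\delta_j(S)\|_n$ over $j$ and $S\in\mathscr S_j$.

**Theorem 11.** *For regular families, $\Delta_n=o_P(1)$. Let the smoother at each update be chosen from its family by any rule, which may depend on $\mathbf y$ and on earlier iterates. For $\varrho\in(\rho_0,1)$, w.h.p.,*

$$\|\mathbf f^m-\mathbf f^*\|_n\le C\varrho^m\|\mathbf f^0-\mathbf f^*\|_n+C\Delta_n\qquad\text{for all }m .$$

*For single smoothers, the limit $\hat{\mathbf f}$ satisfies $C^{-1}\Delta_n\le\|\hat{\mathbf f}-\mathbf f^*\|_n\le C\Delta_n$ w.h.p.*

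**Proof.** The first claim follows from Proposition 3 and the population normal equations. The errors $\mathbf e^m=\mathbf f^m-\mathbf f^*$ satisfy $\mathbf e^m=\hat T_m\mathbf e^{m-1}+\hat L_m^{-1}\boldsymbol\delta^m$, where $\boldsymbol\delta^m$ collects the oracle errors of the smoothers used in cycle $m$. Iterate this identity and apply (4). For single smoothers, the lower bound follows from $\hat G(\hat{\mathbf f}-\mathbf f^*)=\boldsymbol\delta$. □

Neither additivity of the regression nor smoothness of $f^*$ is assumed, and any rate shared by the univariate smoothers is inherited. For example, take local lines as in Proposition 2, with $h\asymp n^{-1/5}$, and suppose the $f_j^*$ have bounded second derivatives. Then the error is $O_P(n^{-2/5})$, the rate of Stone (1985). If the smoothing parameter is reselected at every step, the iterates need not converge, but they enter and remain in a neighborhood of $\mathbf f^*$ whose radius tends to zero.

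### 5.2. Bias and variance

From now on there is one regular smoother for each covariate. W.h.p. the limit has the form $\hat{\mathbf f}_j=R_j\mathbf y$. By (4), $\|\hat G^{-1}\|$ and $\|R_j\|$ are at most $C$. With $M_j=I-\sum_{k\ne j}R_k$, the normal equations read

$$R_j=S_jM_j,\qquad R_j-S_j=-\sum_{k\ne j}S_jS_kM_k. \tag{10}$$

In this subsection and the next, let $Y=\alpha+f_+^*+\epsilon$, with $E(\epsilon\mid X)=0$ and $E(\epsilon^2\mid X)$ bounded. The univariate bias is $\mathbf b_j=S_j(\alpha\mathbf 1+\mathbf f_j^*)-\mathbf f_j^*$.

**Theorem 12.** *Suppose that $\operatorname{tr}(S_jS_j^t)=O_P(d_n)$ for all $j$, where $d_n\to\infty$. Then $\|R_j-S_j\|_F^2=o_P(d_n)$. Suppose also that $\mathbf b=a_n[\beta]+o_P(r_n)$, where $\beta\in\mathscr H$, $a_n\ge0$ and $r_n=a_n+(d_n/n)^{1/2}$. Then, in the norm $\|\cdot\|_n$,*

$$\hat{\mathbf f}_j-\mathbf f_j^*=a_n[(G^{-1}\beta)_j]+S_j\boldsymbol\epsilon+o_P(r_n).$$

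**Proof.** On the event of Theorem 7, at most $\dim V$ singular values of $S_jS_k$ exceed $\varepsilon$. The sum of all its singular values is at most $\|S_j\|_F\|S_k\|_F$. Thus

$$\|S_jS_k\|_F^2\le C\dim V+\varepsilon\|S_j\|_F\|S_k\|_F .$$

Since $\varepsilon$ is arbitrary, the left side is $o_P(d_n)$. Now (10) gives the first claim, and with it $\|(R_j-S_j)\boldsymbol\epsilon\|_n^2=o_P(d_n/n)$. The conditional bias of the fit is $\hat G^{-1}\mathbf b$. By Proposition 3, $\hat G[G^{-1}\beta]=[\beta]+o_P(1)$, and $\hat G^{-1}$ is bounded. □

To first order, then, dependence among the covariates affects only the bias.

### 5.3. Standard errors and degrees of freedom

For local smoothers and bounded densities the comparison with the oracle is uniform over the design points.

**Theorem 13.** *Use the smoothers of Proposition 2 under its assumptions, with all bandwidths of order $h$ and $nh^2/\log n\to\infty$. Suppose that each pair of covariates has a bounded density.*

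*(a) W.h.p., every row of $R_j-S_j$ has Euclidean length at most $Cn^{-1/2}$. For errors of constant variance, the standard error curve of $\hat{\mathbf f}_j$ is uniformly $1+O_P(h^{1/2})$ times that of $S_j$.*

*(b) Put $R=\sum_jR_j$. For each of the three definitions $\operatorname{df}(S)=\operatorname{tr}SS^t$, $\operatorname{tr}(2S-S^tS)$ and $\operatorname{tr}S$ in BHT, we have $\operatorname{df}(R)=\sum_j\operatorname{df}(S_j)+O_P(1)$.*

*(c) If the errors are uniformly sub-Gaussian given $X$, then*

$$\|\hat{\mathbf f}_j-S_j(\alpha\mathbf 1+\mathbf f_j^*+\boldsymbol\epsilon)\|_\infty=O_P\Big(\max_k\|\mathbf b_k\|_\infty+\sqrt{\log n/n}\Big).$$

**Proof.** By a binomial tail bound on a grid, w.h.p. every square of side $Ch$ contains $O(nh^2)$ observations of $(X_j,X_k)$. By (2), the entries of $S_jS_k$ and $S_j^tS_k$ are therefore $O(1/n)$ for $j\ne k$. Centering preserves this, because it changes entries by $O(1/n)$ and the absolute row and column sums are bounded.

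(a) The first claim follows from (10). Before centering, a row of $S_j$ sums to 1 and has $O(nh)$ nonzero entries, so its length is at least $(Cnh)^{-1/2}$. Centering changes that length by $O(n^{-1/2})$. This gives the second claim.

(b) Put $D_j=R_j-S_j$, so that $\|D_j\|_F\le C$ by (a). By (10),

$$D_j=-\sum_{k\ne j}S_jS_k+\sum_{k\ne j}\sum_{l\ne k}\big(S_jS_kS_l+S_jS_kD_l\big).$$

Terms of the first two kinds have entries $O(1/n)$. Those of the third kind have trace norm at most $\|S_jS_k\|_F\|D_l\|_F\le C$. Hence $\operatorname{tr}D_j$ and $\operatorname{tr}(S_k^tD_j)$ are bounded. So are $\operatorname{tr}(D_k^tD_j)$ and, for $j\ne k$, $\operatorname{tr}(S_j^tS_k)$. Now expand $\operatorname{tr}R$ and $\operatorname{tr}R^tR$.

(c) The bias $\mathbf e=\hat G^{-1}\mathbf b$ satisfies

$$\mathbf e_j-\mathbf b_j=-\sum_{k\ne j}S_j\mathbf b_k+\sum_{k\ne j}\sum_{l\ne k}S_jS_k\mathbf e_l .$$

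The right side has maximum norm at most $C\max_k\|\mathbf b_k\|_\infty+C\|\mathbf e\|_n\le C\max_k\|\mathbf b_k\|_\infty$. By (a) and a union bound, $\|D_j\boldsymbol\epsilon\|_\infty=O_P(\sqrt{\log n/n})$. The difference in (c) is $\mathbf e_j-\mathbf b_j+D_j\boldsymbol\epsilon$. □

Suppose in addition that the error variance is constant, the univariate biases are uniformly $o_P((nh\log n)^{-1/2})$, and $h\log^2n\to0$. Then (a) and (c) show that the standardized errors of backfitting and of the oracle differ by $o_P((\log n)^{-1/2})$, uniformly over the design points. This is negligible on the scale of both pointwise intervals and uniform bands.

### 5.4. Convergence of the ACE algorithm

ACE alternates an additive fit with a smooth $S_0$ against the response, and then rescales. It is the power method for $S_0R$. Its convergence depends on the dominant eigenvalue being real and positive, which BHT verified for symmetric nonnegative definite smoothers.

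Let $\mathscr H_0$ and $P_0$ be defined for $Y$ as for a covariate, and let $P_+$ be the orthogonal projection onto the centered additive functions.

**Theorem 14.** *Suppose also that each pair $(Y,X_j)$ satisfies (D0) and (D2), and that $S_0$ is regular. Let the largest eigenvalue $\lambda$ of $P_0P_+$ on $\mathscr H_0$ be positive and simple, with unit eigenfunction $\theta$. Then w.h.p. the dominant eigenvalue of $S_0R$ is real, simple and positive, and it tends to $\lambda$ in probability. From any fixed starting transformation $g\in\mathscr H_0$ with $\langle g,\theta\rangle>0$, ACE converges w.h.p., and its limit is $[\theta]+o_P(1)$.*

**Proof.** The operator $K=P_0P_+$ on $\mathscr H_0$ is self-adjoint and nonnegative. It is compact by Proposition 4 and the boundedness of $G^{-1}$. So $(K/\lambda)^m$ tends in norm to the orthogonal projection onto $\theta$.

The matrix $S_0R$ approximates $K$. Condition (A1) is clear. Condition (A2) follows from Theorem 11, applied to a transformed response, and Proposition 3. Condition (A3) follows from Theorem 7, since $S_0R=\sum_jS_0S_jM_j$.

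Proposition 9 now applies. The normalized powers converge to $Q_n\mathbf g/\|Q_n\mathbf g\|_n$, and $Q_n\mathbf g=\langle g,\theta\rangle[\theta]+o_P(1)$. □

## 6. Discussion

For i.i.d. designs satisfying (D0), the main conclusions are these.

1. Backfitting converges w.h.p. for all regular smoothers exactly when (D1) and (D2) hold. Its limiting speed is then determined by the covariates alone.
2. Under these conditions the fit is consistent for the best additive approximation, with an error of the same order as the largest univariate error.
3. Under exact concurvity, symmetry and shrinking do matter. The smoothers of BHT still converge, whereas running lines can diverge even for a linear response without noise.

Several questions remain.

(i) The results are asymptotic, with $p$ fixed. How large must $n$ be, in terms of $p$ and the degree of approximate concurvity?

(ii) Can (D0) be removed, so that all singular pairs with compact conditional expectation operators are covered?

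(iii) When only (D2) fails, Theorem 6(c) uses specially constructed smoothers. Which of the standard smoothers still converge under tail dependence?

(iv) Theorem 11 allows a data-driven choice among polynomially many linear smoothers. It does not cover running medians, robust lowess or spans selected separately at each point. Is there an analogue of Theorem 7 for these?

## APPENDIX

### A.1. Proofs of results in Section 2

**Proof of Proposition 1.** Sort the observations, which are a.s. distinct, and consider the smoother before centering. Let $H^{(i)}$ be the hat matrix for the $i$th neighborhood $N_i$. Then $S_{il}=H^{(i)}_{il}$. So row $i$ has sum of squares $H_{ii}^{(i)}$, and $S_{il}^2\le H_{ii}^{(i)}H_{ll}^{(i)}$.

The leverage of a point $x_l$ in a neighborhood $N$ is the maximum of $a(x_l)^2/\sum_{t\in N}a(x_t)^2$ over nonzero affine functions $a$. It can only decrease when $N$ grows. Also, $|a|\ge|a(x_l)|$ throughout one side of $x_l$. Hence a point that is $t$th from the nearer end of its neighborhood has leverage at most $1/t$.

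Let $S'$ consist of the untruncated rows and $S''$ of the others. A row of $S'$ has sum of squares at most $1/(m+1)$. Each observation lies in at most $2m+1$ neighborhoods, so the Cauchy–Schwarz inequality gives $\|S'\|^2\le2$. As the neighborhood slides, an observation occupies each position at most once. A column of $S'$ therefore has sum of squares at most

$$\frac2{m+1}\sum_{t=1}^{m+1}\frac1t=o(1/\log n).$$

For $i\le m$, $N_i$ contains $\{1,\dots,m+1\}$, and the leverages in that fixed set sum to 2. The other end is similar, so $\|S''\|_F^2\le4$. This proves (R1) and (R2).

Let $g$ be a Lipschitz function of the distribution function of $X_j$. Such functions are dense. By the Glivenko–Cantelli theorem, the largest oscillation $o_n$ of $g$ over a neighborhood tends to 0. Since the rows sum to 1,

$$\|S\mathbf g-\mathbf g\|_n^2\le n^{-1}\|S\|_F^2\,k\,o_n^2\le6o_n^2 .$$

After centering, this gives (R3). The proof for running means is the same, with constants in place of affine functions. □

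**Proof of Proposition 2.** Fix any $\kappa>0$. By binomial tail bounds on a grid, w.h.p. every subinterval of the support of length $s\ge\kappa h_n^-$ contains between $ns/C$ and $Cns$ observations. Here $C$ depends only on the density bounds. In particular, nearest-neighbor bandwidths are of order $h$.

Next to each $x_i$ we can therefore find $q+1$ intervals whose lengths and separations are of order $h$, on which the weights $\omega_l$ are bounded below, and each of which contains at least $nh/C$ observations. Apply Lagrange interpolation with one observation from each interval, and average over the choices. For every polynomial $a$ of degree at most $q$ this gives

$$\max_{|x-x_i|\le h_i}a(x)^2\le\frac C{nh}\sum_l\omega_l\,a(x_l)^2 .$$

So the reproducing kernel of these polynomials, for the weighted inner product, is at most $C/(nh)$ in modulus on the window. The entry $S_{il}$ is $\omega_l$ times this kernel at $(x_i,x_l)$, which proves (2).

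Rows and columns have $O(nh)$ nonzero entries. Their absolute sums are thus bounded, which bounds $\|S\|$, and their sums of squares are $O(1/(nh_n^-))$. Since the rows sum to 1, $\|S\mathbf g-\mathbf g\|_\infty\le Ch_n^+$ for Lipschitz $g$. Centering completes the proof. □

### A.2. Proofs of results in Section 4

**Proof of the lower bound in Theorem 6(b).** We may assume $\rho_0>0$, and we use complex scalars. Since $T$ is compact, there are $r<\rho_0$, arbitrarily close to $\rho_0$, for which the circle $|z|=r$ misses its spectrum. We claim that $\|(z-\hat T)^{-1}\|\le C$ on this circle w.h.p.

Let $\|\mathbf f\|_n=1$ and $\eta=\|(z-\hat T)\mathbf f\|_n$. By (A3), $\hat T^2\mathbf f=\mathbf g+\mathbf u$ with $g\in V$ and $\|\mathbf u\|_n\le\varepsilon$. Then

$$(z-\hat T)\mathbf g=\hat T^2(z-\hat T)\mathbf f-(z-\hat T)\mathbf u$$

has norm at most $C(\eta+\varepsilon)$. By (A2) and the boundedness of $(z-T)^{-1}$ on the circle, $\|\mathbf g\|_n\le C(\eta+\varepsilon)+o_P(1)$. Consequently

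$$r^2\le\|\hat T^2\mathbf f\|_n+\|(z+\hat T)(z-\hat T)\mathbf f\|_n\le C(\eta+\varepsilon)+o_P(1).$$

This holds uniformly in $z$ and $\mathbf f$, with $C$ independent of $\varepsilon$. Taking $\varepsilon$ small proves the claim.

If also $\rho(\hat T)<r$, Cauchy's formula on the circle gives $\|\hat T^m\|\le Cr^{m+1}$ for every $m$. On the other hand, (A2) applied to an eigenfunction of $T$ gives $\|\hat T^m\|\ge\rho_0^m-o_P(1)$. For a large fixed $m$ the two bounds are incompatible. Hence $P\{\rho(\hat T)<r\}\to0$. □

**Proof of Proposition 9.** Let $\theta$ span the range of $Q$, and write $\Pi=\Pi_{\operatorname{span}\theta}$. Given a small $\delta>0$, choose $m$ so that $\|(K/\lambda)^s-Q\|\le\delta$ for all $s\ge m$. Put $\Lambda=(K_n/\lambda)^{m+2}$. The constants below do not depend on $\delta$ or $m$.

Apply Proposition 8(b) with $V_0=\{0\}$ and with $V_0=\operatorname{span}\theta$. W.h.p., $\|\Lambda\|\le C$ and $\|(I-\Pi)\Lambda\|\le C\delta$. Also $\Lambda[\theta]=[\theta]+o_P(1)$, so the rank-one matrix $\Pi\Lambda$ has trace $1+o_P(1)$. Dividing it by its trace gives a rank-one idempotent $Q'$ with $\|Q'\|\le C$ and $\|\Lambda-Q'\|\le C\delta$ w.h.p.

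The resolvent

$$(z-Q')^{-1}=\frac{Q'}{z-1}+\frac{I-Q'}z$$

is bounded by a constant outside the open discs of radius $1/3$ about 0 and 1. For small $\delta$, a Neumann series shows that the spectrum of $\Lambda$ lies in these discs. Contour integration shows that the spectral projection of $\Lambda$ for the disc about 1 is within $C\delta$ of $Q'$. It therefore has rank one.

It follows that $K_n$ has exactly one eigenvalue of largest modulus, counted with multiplicity. This eigenvalue is real because $K_n$ is real. Its spectral projection $Q_n$ is the one just found, so $\|Q_n\|\le C$ and $\|Q_n-\Lambda\|\le C\delta$. By (A2),

$$\|Q_n\mathbf g-[Qg]\|_n\le C\delta\|g\|+o_P(1).$$

Since $Q_n$ does not depend on $\delta$, the left side is $o_P(1)$. Finally, $\lambda_nQ_n[\theta]=Q_nK_n[\theta]=\lambda[\theta]+o_P(1)$, which gives $\lambda_n\to\lambda$ in probability. □

## REFERENCES

ANSELONE, P. M. (1971). *Collectively Compact Operator Approximation Theory and Applications to Integral Equations.* Prentice-Hall, Englewood Cliffs, N.J.

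ANSLEY, C. F. and KOHN, R. (1994). Convergence of the backfitting algorithm for additive models. *J. Austral. Math. Soc. Ser. A* **57** 316–329.

BREIMAN, L. and FRIEDMAN, J. H. (1985). Estimating optimal transformations for multiple regression and correlation (with discussion). *J. Amer. Statist. Assoc.* **80** 580–619.

BUJA, A., HASTIE, T. and TIBSHIRANI, R. (1989). Linear smoothers and additive models (with discussion). *Ann. Statist.* **17** 453–555.

CLEVELAND, W. S. (1979). Robust locally weighted regression and smoothing scatterplots. *J. Amer. Statist. Assoc.* **74** 829–836.

GEBELEIN, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* **21** 364–379.

HÄRDLE, W. and HALL, P. (1993). On the backfitting algorithm for additive regression models. *Statist. Neerlandica* **47** 43–57.

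LEE, Y. K., MAMMEN, E. and PARK, B. U. (2010). Backfitting and smooth backfitting for additive quantile models. *Ann. Statist.* **38** 2857–2883.

MACKEY, L., JORDAN, M. I., CHEN, R. Y., FARRELL, B. and TROPP, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* **42** 906–945.

MAMMEN, E., LINTON, O. and NIELSEN, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

OPSOMER, J. D. (2000). Asymptotic properties of backfitting estimators. *J. Multivariate Anal.* **73** 166–179.

OPSOMER, J. D. and RUPPERT, D. (1997). Fitting a bivariate additive model by local polynomial regression. *Ann. Statist.* **25** 186–211.

STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

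TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

VON LUXBURG, U., BELKIN, M. and BOUSQUET, O. (2008). Consistency of spectral clustering. *Ann. Statist.* **36** 555–586.

XIA, Y. (2009). A note on the backfitting estimation of additive models. *Bernoulli* **15** 1148–1153.
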